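\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\ketbrad}[1]{|#1\rangle\!\langle #1|}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ps}{P_{\rm s}}
\newcommand{\Pe}{P_{\rm e}}

\begin{document}

\title{Memory Cost of Identifying a Quantum Change Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A source emits particles in a known pure state and, at a uniformly
random time, switches to another known pure state with overlap $0<c<1$.
We determine how much quantum memory is needed to identify that time.
Let $\eps=1-c^2$, and allow a wrong answer with probability at most
$\eta$. For long sequences, and up to absolute constant factors, the
optimal success probability with a memory of dimension $D\geq2$ is
$\eps\min\{D,\log^2(2+\eta/\eps)\}$. Without quantum memory it is
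$\eps(\eps+\sqrt\eta)$, and no separable measurement improves on this
order. For exact identification, one qubit attains the collective
optimum for every overlap and length. For minimum-error identification,
at every overlap, separable measurements and memories of any fixed
dimension remain strictly below the collective optimum in the limit of
long sequences.
\end{abstract}
\maketitle

Data that arrive over time usually have to be processed with limited
storage. In the classical change point problem~\cite{page} this is a mild
restriction, since a running likelihood ratio keeps track of the most
likely time of the change. Quantum data are different. Whatever is not
stored coherently must be measured, before one knows which measurement
would have been the most useful.

The quantum change point problem was posed in Ref.~\cite{qcp}, where the
minimum-error collective measurement was found for long sequences. The
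measurement that identifies the change without error, at the cost of
inconclusive outcomes, was obtained in Ref.~\cite{exact}. Both act on the
whole sequence, and both works ask how much of their performance survives
when the particles are measured as they arrive. For exact identification,
online local measurements are optimal when the overlap is at most $1/2$,
and asymptotically up to $(\sqrt5-1)/2$~\cite{online}. For minimum error,
Ref.~\cite{qcp} gave numerical evidence of a gap, which for arbitrary
local strategies reached sequences of seven particles. Later work has
interpolated between the two tasks with collective
measurements~\cite{certified} and has minimized the detection
delay~\cite{quickest}. Sequential receivers and their memory requirements
remain on the list of open questions in recent extensions of the
problem~\cite{chenma}. Bounded quantum memory has also been studied for
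general discrimination tasks~\cite{bcz,bounded}, but the construction of
Ref.~\cite{bcz} uses a dimension that grows with the number of hypotheses.

In this Letter we obtain, up to absolute constants, the full trade-off
between success probability, error probability and quantum memory for a
single change between two known pure states. We also prove the
minimum-error gap for every overlap, both for local strategies and for
memories of any fixed size.

Let us first fix the setting. The $n$ equally likely source states are
\begin{equation}
\ket{\Psi_k}=\ket0^{\otimes(k-1)}\ket\phi^{\otimes(n-k+1)},
\quad k=1,\ldots,n,
\end{equation}
where $\ket\phi=c\ket0+s\ket1$, $0<c<1$, and $\eps=s^2=1-c^2$. A
measurement either names a position or is inconclusive. We write $\Ps$
and $\Pe$ for the average probabilities of a correct and of a wrong
answer, and impose an error margin $\Pe\leq\eta$~\cite{margin}. Exact
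identification is the case $\eta=0$, and minimum-error identification is
the case $\eta=1$.

A receiver with \emph{memory $D$} sees the particles once, in order. At
each step it applies an arbitrary finite-outcome instrument to the new
particle and its memory, and retains a quantum system of dimension at
most $D$. It keeps all classical outcomes, may adapt to them, and may
postpone its answer until the end. We denote by $P_D(\eta)$ the supremum
of $\Ps$ over these receivers. Thus $D=1$ describes online local
strategies and $D=\infty$ describes all collective measurements. We
define $P_{\rm sep}(\eta)$ in the same way for \emph{separable}
measurements, all of whose elements are sums of $n$-fold products of
positive operators. These include all local protocols with classical
communication, in any order and with any number of rounds. The symbols
$\asymp$ and $\lesssim$ hide only absolute constants.

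\textbf{Theorem 1.} \emph{For $0<c<1$, $n\geq2\eps^{-3}$, $0\leq\eta\leq1$
and $2\leq D\leq\infty$,}
\begin{align}
P_D(\eta)&\asymp\eps\,\min\{D,\ \log^2(2+\eta/\eps)\},\label{law}\\
P_1(\eta)&\asymp P_{\rm sep}(\eta)\asymp\eps\,(\eps+\sqrt\eta).
\label{locallaw}
\end{align}

These laws are most informative for weak changes, $\eps\to0$. If no
errors are tolerated, the first qubit of memory multiplies the success
probability by a factor of order $1/\eps$. In the minimum-error task it
gains only a constant factor. The success probability then grows in
proportion to $D$, and a dimension of order $\log^2(1/\eps)$ is necessary
and sufficient to reach a constant fraction of the collective optimum.
At the two ends of the range of $\eta$ we can say more.

\textbf{Theorem 2.} \emph{Let $0<c<1$.}

\emph{(a) For every $n\geq2$, $P_2(0)=P_\infty(0)$. The optimal receiver
gives the answer $k$ on arrival of particle $k$.}

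\emph{(b) For every finite $D$, both $\limsup_{n\to\infty}P_D(1)$ and
$\limsup_{n\to\infty}P_{\rm sep}(1)$ are strictly smaller than
$\lim_{n\to\infty}P_\infty(1)$.}

Our receivers convert the sequence into a wave packet with a single
excitation. The vectors
$\ket{e_t}=\ket0^{\otimes(t-1)}\ket1\ket\phi^{\otimes(n-t)}$ are
orthonormal, and
\begin{equation}
\ket{\Psi_k}=\sum_{t=k}^n s\,c^{t-k}\ket{e_t}
+c^{n+1-k}\ket0^{\otimes n}.\label{packet}
\end{equation}
Let the memory be spanned by a vacuum state and some excited states,
which we call modes. On arrival of particle $t$ the receiver applies
\begin{gather}
\ket{\rm vac}\ket0\mapsto\ket{\rm vac},\qquad
\ket{\rm vac}\ket1\mapsto\ket{\text{new mode }t},\nonumber\\
\ket{\rm mode}\ket\phi\mapsto\ket{\rm mode}.
\end{gather}
The remaining inputs never occur in the span of the vectors in
Eq.~\eqref{packet}. The receiver therefore sees amplitudes
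$w_t=sc^{t-k}$ in the time bins $t\geq k$, and $w_t=0$ before. It may
measure modes. It may also apply any linear contraction to them, giving
an inconclusive answer if the excitation is lost. Storing $M$ modes
between arrivals takes a memory of dimension $M+1$.

Theorem 2(a) follows from this picture. Since the last particle is
always in the state $\ket\phi$, for this argument we redefine
$\ket{e_n}=\ket0^{\otimes(n-1)}\ket\phi$, so that the last step turns the
vacuum into mode $n$. On the span of the source states, an error-free
measurement has elements $E_k=\gamma_k\ketbrad{\Phi_k}$, with
$\braket{\Phi_k}{\Psi_l}=\delta_{kl}$~\cite{exact}. Explicitly,
\begin{align}
\ket{\Phi_k}&=(\ket{e_k}-c\ket{e_{k-1}})/s,\quad k<n,\nonumber\\
\ket{\Phi_n}&=\ket{e_n}-(c/s)\ket{e_{n-1}},
\end{align}
where $\ket{e_0}=0$. The inconclusive element $\openone-\sum_kE_k$ is
thus positive semidefinite and tridiagonal. Cholesky elimination writes
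it as $\sum_tF_t$, with $F_t\geq0$ supported on bins $t-1$ and $t$. The
operators $N_t=E_t+F_t$ add up to the identity, and only $N_t$ can
connect these two bins. Hence
\begin{equation}
N_t=\rho_{t-1}\ketbrad{e_{t-1}}+(1-\rho_t)\ketbrad{e_t}
\end{equation}
for some $\rho_t\in[0,1]$ with $\rho_n=0$. The receiver splits bin $t$ and
stores the fraction $\rho_t$. It measures the rest, together with the
previously stored mode, with the elements $N_t^{-1/2}E_tN_t^{-1/2}$ and
$N_t^{-1/2}F_tN_t^{-1/2}$, the inverses being taken on the support. This
realizes the measurement with one stored mode. In particular, the lowest
eigenvalue of the Gram matrix $c^{|k-l|}$ is at least $(1-c)/(1+c)$ and
is a feasible common value of the $\gamma_k$~\cite{exact}, so
\begin{equation}
P_2(0)\geq\frac{1-c}{1+c}\geq\frac\eps4.\label{onequbit}
\end{equation}

When errors are allowed, one can do better by making the evidence from
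$J$ different time scales interfere. This gains a factor $J^2$, but a
direct implementation stores about $2^J$ bins. We avoid this cost with a
tournament in which only a few candidate positions survive at each scale,
while their amplitudes remain coherent. The elimination rule is borrowed
from the random halving used in classical streaming
summaries~\cite{streaming}.

Fix $J\geq1$, let $K$ be the power of two with $2(J+1)\leq K<4(J+1)$, and
divide the sequence into blocks of length $m=K2^J$, ignoring any
remainder. Number the bins of a block from 1 to $m$ and multiply the
amplitude in bin $t$ by $c^{m-t}$. The amplitudes, still called $w_t$,
now form a step. If the change lies outside the block, they are constant.

The dyadic intervals of length $K2^j$ in a block form level $j$, for
$0\leq j\leq J$. A completed interval $I$ of level $j$ has $K$
candidates, one in each of its dyadic cells of length $2^j$. It is stored
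as a vector $y^I$ of amplitudes, indexed by the candidates and confined
to the subspace of zero sum, together with two further amplitudes,
\begin{equation}
\sigma_I=\frac{\sum_{t\in I}w_t}{\sqrt{|I|}},\qquad
\delta_I=\frac{\sum_{t\in I^+}w_t-\sum_{t\in I^-}w_t}{\sqrt{|I|}}.
\end{equation}
Here $I^-$ and $I^+$ are the left and right halves of $I$. At level 0
every position is a candidate and $y^I=0$. As soon as both halves $L$ and
$R$ of an interval $I$ of level $j\geq1$ are complete, they are merged in
four steps.

(i) Form $\sigma_I=(\sigma_R+\sigma_L)/\sqrt2$,
$\delta_I=(\sigma_R-\sigma_L)/\sqrt2$ and
$g=(\delta_L-\delta_R)/\sqrt2$. Discard the combination
$\delta_L+\delta_R$.

(ii) Add $g/\sqrt{2K}$ to every entry of $y^L$ and subtract it from every
entry of $y^R$. This is an isometry on $(y^L,y^R,g)$, because $y^L$ and
$y^R$ have zero sum.

(iii) Each cell of length $2^j$ now has two candidates. Apply the
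instrument with Kraus operators $T_b\oplus\openone/\sqrt2$, $b=1,2$. The
projector $T_b$ keeps the $b$th candidate of every cell, and the identity
acts on the vacuum and all other modes.

(iv) Subtract the mean from the $K$ remaining entries. This is an
orthogonal projection, and its result is $y^I$.

At the end of the block all modes are measured. An excitation in a
candidate mode gives that candidate as the answer. Any other excitation
is inconclusive, and the vacuum proceeds to the next block. We show in
the Appendix that, if $4(J+1)2^J\eps\leq1$ and $n\geq1/\eps$, this
receiver has
\begin{equation}
D\leq4(J+1)^2,\quad \Pe\leq4(J+1)2^J\eps,\quad
\Ps\geq\frac{\eps J^2}{2048}.\label{tournament}
\end{equation}
Take the largest $J$ with $4(J+1)^2\leq D$ and $4(J+1)2^J\eps\leq\eta$.
Then $\min\{D,\log^2(2+\eta/\eps)\}\lesssim J^2$, and
Eq.~\eqref{tournament} gives the lower bound in Eq.~\eqref{law}. If no
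such $J\geq1$ exists, the minimum is bounded by a constant and
Eq.~\eqref{onequbit} suffices.

The matching upper bound holds for every adaptive receiver. The
logarithm comes from a dyadic expansion of the outcome amplitudes. The
factor $D$ has a geometric origin: among $2D+2$ vectors of the memory,
two always form a non-obtuse angle. This allows one to collect all past
hypotheses into $2D+1$ groups without destructive interference.

Local strategies are limited by a different mechanism. For a product
outcome, the evidence that the change is not earlier than $k$ and the
evidence that it is not later multiply, and for weak changes each is
rare. This leads to Eq.~\eqref{locallaw}. Finally, Theorem 2(b) rests on
the rigidity of the minimum-error measurement. Its amplitudes have a
definite profile, which neither product outcomes nor a memory of fixed
dimension can reproduce. Complete proofs are given in the Appendix.

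In summary, we have determined the order of the optimal success
probability for a change between two known pure states, for long
sequences and for every memory size and error margin. Certainty turns out
to be the least demanding requirement on the memory: one qubit is enough
for optimal exact identification, whereas no fixed number of qubits
attains the minimum-error limit. For weak changes,
$2\log_2\log(1/\eps)+O(1)$ qubits come within a constant factor of that
limit. We have not optimized the constants in Theorem 1, and the
trade-off for mixed states remains open.

\appendix

\section{Performance of the tournament}

Between arrivals the receiver stores at most one completed interval at
each of the levels $0,\ldots,J-1$, with $K+1$ modes each, and at most
$K-1$ raw bins. Including the vacuum,
$D\leq J(K+1)+K\leq4(J+1)^2$.

If $w$ is constant on an interval $I$, then $\delta_I=0$ and, by
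induction on the level, $y^I=0$. Hence only the block containing the
change can give an answer. It does so with probability at most
$\sum_t|w_t|^2\leq m\eps$, where the sum runs over the block. This proves
the bound on $\Pe$.

Each Kraus operator in step (iii) equals
$2^{-1/2}(\sqrt2\,T_b\oplus\openone)$. We may therefore compute
probabilities as follows: choose the outcomes $b$ as independent fair
coins, multiply the retained entries by $\sqrt2$ at each halving, and
average the final squared amplitude over the coins.

Let the change be at position $k$ of a block. The step has height
$\mu=sc^{m-k}$. Since $m\eps\leq1$ and $\eps\leq1/2$, we have
$\mu^2\geq\eps/4$. For the interval $I$ of level $j$ that contains $k$,
put $z=y^I/(\mu2^{j/2})$. Let $C$ be the half of $I$ that contains $k$,
and let $p$ be the number of positions of $C$ before $k$. Then
\begin{equation}
\delta_C=\mu\min\{p,|C|-p\}/\sqrt{|C|},
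\end{equation}
while $\delta$ and $y$ vanish for the other half. In terms of $z$, step
(ii) adds
\begin{equation}
\tau_j(k)=\frac{\min\{p,|C|-p\}}{2|C|}\in[0,1/4]
\end{equation}
to the candidates in $C$ and subtracts it from the others. Step (iii)
leaves the retained values of $z$ unchanged.

Two properties follow by induction on $j$. First, $z$ is constant on the
candidates in any dyadic interval that does not contain $k$. Second, the
largest and smallest entries of $z$ differ by at most $j/2$. Indeed,
appending the zeros of the other half does not widen the range of a
vector with zero sum, step (ii) widens it by at most $1/2$, and steps
(iii) and (iv) do not widen it. Both properties already hold after step
(ii).

At that point the $2K$ entries have zero sum, and the two candidates of a
cell have equal entries unless the cell contains $k$. The sums of the
retained and the discarded entries are thus opposite, and differ by at
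most $j/2$. The mean subtracted in step (iv) is at most $j/(4K)$ in
modulus.

Position $k$ survives all rounds with probability $2^{-J}$. When it does,
its final entry satisfies
\begin{equation}
z_k\geq\sum_{j=1}^J\Big(\tau_j(k)-\frac j{4K}\Big)
\geq\sum_{j=1}^J\tau_j(k)-\frac J{16},
\end{equation}
and its squared amplitude is $\mu^22^Jz_k^2$. The probability of
identifying $k$ is therefore at least
$(\eps/4)[\sum_j\tau_j(k)-J/16]_+^2$, where $[\cdot]_+$ is the positive
part. Each $\tau_j$ has average $1/8$ over the block. By convexity, the
average success probability in a block is at least $(\eps/4)(J/16)^2$.
Complete blocks cover at least half of the sequence, which proves
Eq.~\eqref{tournament}.

\section{Proofs of optimality}

Refine a measurement into rank-one elements $\ketbrad x$, with
unnormalized vectors $\ket x$. Each outcome $x$ is inconclusive or carries
an answer $k(x)$. We write $a_l(x)=\braket x{\Psi_l}$. Completeness gives
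$\sum_x|\braket x\Theta|^2=\|\Theta\|^2$ for every vector $\Theta$, and we
will use
\begin{equation}
\big\|\ket0^{\otimes\ell}-\ket\phi^{\otimes\ell}\big\|^2
=2(1-c^\ell)\leq2\eps\ell.\label{increment}
\end{equation}

\emph{The bound from the error margin.} This is a dyadic argument of
Rademacher--Menshov type. Take $m=2^J$ and a grid of spacing $m$ with a
uniformly random shift. Assign the outcome $x$ to the grid interval
$[u,u+m]\subset[1,n]$ with $u\leq k(x)<u+m$. At most $2m$ answers are left
unassigned, and they contribute at most $2m$ to $n\Ps$. Averaged over the
shift,
\begin{equation}
\sum_{u\ \rm in\ grid}\ \sum_{x\ \rm conclusive}|a_u(x)|^2
=\frac nm(\Ps+\Pe).\label{grid}
\end{equation}
Fix a grid interval. For $1\leq j\leq J$, cut it into $2^j$ pieces of
length $\ell=m2^{-j}$, and let $A_j(x)$ be the largest value of
$|a_{l+\ell}(x)-a_l(x)|$ over the pieces $[l,l+\ell]$. By
Eq.~\eqref{increment}, $\sum_xA_j^2\leq2\eps m$. The binary expansion of
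$k-u$ gives $|a_k|\leq|a_u|+\sum_jA_j$. Squaring, and summing over
outcomes and grid intervals, we obtain
\begin{equation}
\Ps\leq\frac2m(\Ps+\eta)+4\eps J^2+\frac{2m}n.
\end{equation}
Choose $m$ between $4+\eta/\eps$ and twice this number. For
$n\geq2\eps^{-3}$ it follows that $\Ps\lesssim\eps\log^2(2+\eta/\eps)$.

\emph{The bound from the memory.} Keeping more classical information can
only help. We may thus assume that the initial memory is pure, that each
outcome of each instrument has a single Kraus operator, and that the last
step leaves no quantum system. The outcomes $x$ are now complete records,
and $a_l$ is a vector in the space $\ell^2$ of functions of $x$.

Let $\omega$ be the record of the first $t$ steps. The rest of the
protocol is an isometry $W_\omega$ from the memory and the last $n-t$
particles into the functions supported on the continuations of $\omega$.
Define
\begin{equation}
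V_\omega=W_\omega\big(\text{memory}\otimes\ket\phi^{\otimes(n-t)}\big),
\qquad\dim V_\omega\leq D.
\end{equation}
Let $Q_\omega$ project onto $V_\omega$, and put
$Q_t=\sum_{|\omega|=t}Q_\omega$. The space $V_\omega$ lies in the sum of
the spaces $V_{\omega'}$ of its one-step extensions. Hence the projectors
$Q_t$ increase with $t$, up to $Q_n=\openone$.

All hypotheses $l>t$ leave the same unnormalized memory vector $v_\omega$
after the record $\omega$. Consequently,
\begin{equation}
a_l|_\omega=W_\omega\big(v_\omega\otimes\ket0^{\otimes(l-t-1)}
\ket\phi^{\otimes(n-l+1)}\big).\label{branch}
\end{equation}
Projecting the unread particles onto $\ket\phi$ gives
\begin{equation}
Q_{k-1}a_l=c^{l-k}a_k,\qquad k\leq l.\label{martingale}
\end{equation}

Let $\Pi_k$ project onto the records with answer $k$. We claim that every
$\psi\in\ell^2$ satisfies
\begin{equation}
\sum_k\|\Pi_kQ_{k-1}\psi\|^2\leq\big(1+\sqrt{2D+1}\big)^2\|\psi\|^2.
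\label{doob}
\end{equation}
This is a maximal inequality of Doob type with a matrix weight. Such
inequalities, with a constant polynomial in $D$, follow from the Carleson
embedding theorem of Culiuc and Treil~\cite{matrixweights}. We need the
linear dependence, and prove it directly.

Put $g_k=\Pi_kQ_{k-1}\psi$, $g=\sum_kg_k$, $G_t=\sum_{k\leq t}g_k$ and
$\Delta_t=Q_t-Q_{t-1}$. Since $Q_{k-1}=\openone-\sum_{t\geq k}\Delta_t$,
\begin{equation}
\|g\|^2=\sum_k\langle g_k,Q_{k-1}\psi\rangle
=\langle g,\psi\rangle-\sum_t\langle\Delta_tG_t,\Delta_t\psi\rangle.
\end{equation}
By the Cauchy--Schwarz inequality, it suffices to show that
\begin{equation}
\sum_t\|\Delta_tG_t\|^2\leq(2D+1)\|g\|^2.\label{square}
\end{equation}

For a set $S$ of positions write $g_S=\sum_{k\in S}g_k$. To each record
$\omega$ of length $t<n$ we attach a partition $\mathcal S_\omega$ of
$\{1,\ldots,t+1\}$ into at most $2D+1$ classes. The empty record has the
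single class $\{1\}$. A longer record inherits the partition of its
parent and adds the class $\{t+1\}$. If there are now $2D+2$ classes, two
of them satisfy
\begin{equation}
{\rm Re}\,\langle Q_\omega g_S,Q_\omega g_{S'}\rangle\geq0,
\end{equation}
because $\mathbb R^{2D}$ contains at most $2D+1$ vectors with pairwise
negative inner products. We merge these two classes. Complete records
simply inherit the partition of their parent.

Consider
$U_t=\sum_{|\omega|=t}\sum_{S\in\mathcal S_\omega}\|Q_\omega g_S\|^2$.
Neither adding nor merging classes decreases this sum. With the
projectors $\Delta_\omega=\sum_{\omega'}Q_{\omega'}-Q_\omega$, where
$\omega'$ runs over the one-step extensions of $\omega$, Pythagoras'
theorem gives
\begin{align}
U_t-U_{t-1}&\geq\sum_{|\omega|=t-1}\ \sum_{S\in\mathcal S_\omega}
\|\Delta_\omega g_S\|^2\nonumber\\
&\geq\frac{\|\Delta_tG_t\|^2}{2D+1}.
\end{align}
The last step uses $\sum_{S\in\mathcal S_\omega}g_S=G_t$. Since the $g_k$
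have disjoint supports, $U_n\leq\|g\|^2$. This proves
Eq.~\eqref{square}, and hence Eq.~\eqref{doob}.

Suppose now that $\eps\leq1/2$, and split the positions into at most
$3\eps n$ blocks of length at most $1/\eps$. If $l$ is the last position
of a block, then $c^{-2(l-k)}\leq4$ for all $k$ in that block.
Equations~\eqref{martingale} and~\eqref{doob}, with $\psi=a_l$, bound the
sum of $\|\Pi_ka_k\|^2$ over the block by $4(1+\sqrt{2D+1})^2$. Therefore
\begin{equation}
\Ps\leq12\eps\big(1+\sqrt{2D+1}\big)^2\lesssim\eps D.
\end{equation}
For $\eps>1/2$ the last bound is trivial. This completes the proof of
Eq.~\eqref{law}.

\section{Local strategies}

We first give an online protocol. Let
$m=\max\{1,\lfloor\sqrt\eta/\eps\rfloor\}$ and use blocks of length $2m$.
Measure the first half of each block in the basis
$\{\ket\phi,\ket{\phi^\perp}\}$ and the second half in the basis
$\{\ket0,\ket1\}$. If a block shows both an outcome $\phi^\perp$ and an
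outcome 1, answer the position of its first 1.

Only the block containing the change can answer, and it does so with
probability at most $(m\eps)^2$. For $m=1$ the answer is always correct,
and for $m>1$ we have $(m\eps)^2\leq\eta$. Thus $\Pe\leq\eta$. A change in
the second half of a block is identified with probability
$(1-c^{2m})\eps\geq m\eps^2/2$. Hence
$\Ps\geq m\eps^2/8\geq\eps(\eps+\sqrt\eta)/24$.

Since $P_1\leq P_{\rm sep}$, it remains to bound separable measurements,
for which the vectors $\ket x$ can be taken to be products. The argument
adapts the maximal inequality of Chentsov and Billingsley for products of
adjacent increments~\cite{billingsley}. For $\ell<l\leq n-\ell$, let
$b_{l,\ell}(x)$ be the amplitude of the vector
\begin{multline}
\ket0^{\otimes(l-\ell-1)}
\big(\ket0^{\otimes\ell}-\ket\phi^{\otimes\ell}\big)\\
\otimes\big(\ket\phi^{\otimes\ell}-\ket0^{\otimes\ell}\big)
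\ket\phi^{\otimes(n-l-\ell+1)}.
\end{multline}
By Eq.~\eqref{increment}, $\sum_x|b_{l,\ell}|^2\leq(2\eps\ell)^2$. Because
$\ket x$ is a product,
\begin{equation}
a_l\,b_{l,\ell}=(a_l-a_{l-\ell})(a_l-a_{l+\ell}).\label{product}
\end{equation}

Use the random grid of the previous section, now with a new value of
$m=2^J$, and fix one of its intervals $[u,u+m]$. Let $M_j(x)$ be the
largest $|a_l(x)|$ over the points of this interval with spacing
$\ell=m2^{-j}$, and put $M=M_J$. For $j\geq1$, let $B_j(x)$ be the largest
$|b_{l,\ell}(x)|$ over the $2^{j-1}$ points that are new at stage $j$.
Then
\begin{equation}
\sum_xB_j^2\leq2\eps^2m^22^{-j}.\label{Bj}
\end{equation}
If $M_j>M_{j-1}$, the maximum $M_j$ is attained at a new point, whose two
neighbours have amplitudes of modulus at most $M_{j-1}$.
Equation~\eqref{product} then gives $(M_j-M_{j-1})^2\leq MB_j$. Summing
the increments, $M\leq M_0+\sqrt M\sum_j\sqrt{B_j}$. Thus either
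$M\leq2M_0$ or $M\leq4(\sum_j\sqrt{B_j})^2$, and in both cases
\begin{equation}
M^2\leq4|a_u|^2+4|a_{u+m}|^2+16\Big(\sum_j\sqrt{B_j}\Big)^4.
\end{equation}
By Eq.~\eqref{Bj} and Minkowski's inequality in $\ell^4$, the last term
sums over $x$ to at most $C\eps^2m^2$, with $C$ an absolute constant. The
two intervals that meet at a grid point are assigned disjoint sets of
outcomes, so Eq.~\eqref{grid} controls the first two terms. We find
\begin{equation}
\Ps\leq\frac4m(\Ps+\eta)+C\eps^2m+\frac{2m}n.
\end{equation}
Choosing $m$ between $8+\sqrt\eta/\eps$ and twice this number gives
$\Ps\lesssim\eps(\eps+\sqrt\eta)$ for $n\geq2\eps^{-3}$. This proves
Eq.~\eqref{locallaw}.

\section{The gap at fixed overlap}

We now prove Theorem 2(b). The function
$f(\theta)=\eps/|1-ce^{i\theta}|^2$ has Fourier coefficients $c^{|j|}$.
Those of $\sqrt f$ are
\begin{equation}
h_j=h_{-j}=sc^j\sum_{i\geq0}\beta_i\beta_{i+j}c^{2i},\quad j\geq0,
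\label{h}
\end{equation}
with $\beta_i=4^{-i}\binom{2i}i$, and they satisfy $\sum_jh_j^2=1$. It was
shown in Ref.~\cite{qcp} that $P_\infty(1)\to h_0^2$ as $n\to\infty$. From
$\beta_{i+1}/\beta_i=1-1/(2i+2)$ we obtain
\begin{equation}
\frac c2\leq\frac{h_{j+1}}{h_j}\leq c\Big(1-\frac\eps{2j+2}\Big),
\quad j\geq0.\label{ratio}
\end{equation}
For the upper bound, keep the term $i=0$ in $ch_j-h_{j+1}$ and use
$h_j\leq sc^j\beta_j/\eps$.

Suppose that $\Ps\to h_0^2$ along a sequence of measurements with
$n\to\infty$. We may assume that every outcome carries an answer. Set
$a_l=0$ outside $[1,n]$, and define
\begin{equation}
\alpha(x)=\frac{a_{k(x)}(x)}{h_0},\quad
r_l(x)=a_l(x)-\alpha(x)h_{l-k(x)}.
\end{equation}
Let $\Lambda$ be the convolution on $\ell^2(\mathbb Z)$ with symbol
$f^{-1/2}$. It is bounded below by a positive constant and maps $h$ to the
unit vector at the origin. For each $x$, therefore,
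\begin{equation}
\langle r,\Lambda r\rangle=\langle a,\Lambda a\rangle-|a_{k(x)}|^2/h_0.
\end{equation}
The first term on the right sums over $x$ to
$\sum_{l,l'=1}^n\Lambda_{ll'}c^{|l-l'|}=n[h_0+o(1)]$. It follows that
\begin{equation}
\frac1n\sum_x\|r(x)\|^2\to0,\qquad\frac1n\sum_x|\alpha(x)|^2\to1.
\label{rigid}
\end{equation}
We show that this is impossible for both classes of measurements.

\emph{Separable measurements.} Fix $d\geq1$. For $1\leq l\leq n-d$, let
$\theta_l(x)$ be the amplitude of the state obtained from
$\ket{\Psi_{l+d}}$ by replacing particle $l$ with $\ket\phi$.
Completeness and the product form of $\ket x$ give
\begin{equation}
\sum_x\overline{a_{l+d}}\,\theta_l=c,\quad\sum_x|\theta_l|^2=1,\quad
\theta_la_{l+1}=a_{l+d}a_l.
\end{equation}
We average the first identity over $l$. Call a pair $(x,l)$ regular if
$|l-k(x)|\leq R$ and $\|r(x)\|<\xi|\alpha(x)|$, where $R$ is large and
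$\xi$ is small in terms of $R$, $d$ and $c$. By Eq.~\eqref{rigid}, the
outcomes that violate the second condition have total weight
$\sum\|a(x)\|^2=o(n)$. The Cauchy--Schwarz inequality then bounds the
contribution of all irregular pairs to the average by
\begin{equation}
\Big[2\sum_{|j|>R}h_{j+d}^2+o(1)\Big]^{1/2}.
\end{equation}
If $x$ satisfies the second condition, then $a_l(x)\neq0$ for
$|l-k(x)|\leq R+d$, so all these positions lie in $[1,n]$. For a regular
pair, with $j=l-k(x)$,
\begin{equation}
\overline{a_{l+d}}\,\theta_l
=|\alpha|^2\Big[h_{j+d}^2\frac{h_j}{h_{j+1}}+O(\xi)\Big],
\end{equation}
where the implied constant depends on $R$, $d$ and $c$. Letting
$n\to\infty$, then $\xi\to0$, and then $R\to\infty$, we obtain
\begin{equation}
c=\sum_{j\in\mathbb Z}h_{j+d}^2\,\frac{h_j}{h_{j+1}}.\label{sumrule}
\end{equation}
By Eq.~\eqref{ratio}, the ratio $h_j/h_{j+1}$ is smaller than $c$ for
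$j<0$, and is at most $c[1-\eps/(2d)]$ for $j=-d$. For $j\geq0$ it is at
most $2/c$, and these terms have total weight
$\sum_{j\geq0}h_{j+d}^2\leq c^{2d}$. The right-hand side of
Eq.~\eqref{sumrule} is thus at most
\begin{equation}
c-\frac{c\eps h_0^2}{2d}+2c^{2d-1}.
\end{equation}
This is smaller than $c$ for large $d$, a contradiction.

\emph{Memory of fixed dimension.} Choose $R$ such that $c^{2R}\leq1/16$
and $\sum_{|j|>R}h_j^2\leq h_0^2/8$, and put $L=(2R+1)(D+1)$. Let
$L<t\leq n-L-R$, and let $\omega$ be a record of length $t-1$. We write
$\|\cdot\|_\omega$ for the norm over its continuations. We claim that
\begin{equation}
\sum_{|l-t|\leq L}\|r_l\|_\omega^2\geq\kappa\|v_\omega\|^2,
\label{residual}
\end{equation}
where $\kappa>0$ depends only on $c$ and $D$. Since
$\sum_\omega\|v_\omega\|^2=1$, summing this over $\omega$ and $t$
contradicts Eq.~\eqref{rigid}.

To prove the claim, rescale so that $\|v_\omega\|=1$. By
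Eq.~\eqref{branch}, $\|a_l\|_\omega=1$ for $t\leq l\leq n$. Let $q_k$ be
the sum of $|\alpha(x)|^2$ over the continuations of $\omega$ with answer
$k$. Then $q_k\leq h_0^{-2}$ for $k\geq t$, and
\begin{equation}
\|a_l-r_l\|_\omega^2=\sum_kq_kh_{l-k}^2.\label{weights}
\end{equation}
We may assume that $\|r_l\|_\omega\leq1/4$ whenever $|l-t|\leq L$, as
otherwise Eq.~\eqref{residual} holds with $\kappa=1/16$. For
$t\leq l\leq t+L$, the sum in Eq.~\eqref{weights} then lies between $9/16$
and $25/16$.

Take $l=t+(2R+1)i$ with $1\leq i\leq D+1$. By Eq.~\eqref{ratio} and
comparison with $l=t$, the terms with $k\leq t$ contribute at most
$25c^{2R}/16<1/8$. The terms with $k>t$ and $|k-l|>R$ contribute at most
$1/8$. Since $h_j\leq1$, some $k_i$ within distance $R$ of $l$ has
$q_{k_i}\geq1/[4(2R+1)]$. These positions satisfy
$t<k_1<\cdots<k_{D+1}\leq t+L+R$.

The restrictions of $a_t,a_{t-1},\ldots,a_{t-D}$ to $\omega$ all lie in
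$V_\omega$, which has dimension at most $D$. Hence there is a unit vector
$\lambda$ with $\sum_{j=0}^D\lambda_ja_{t-j}=0$ on the continuations of
$\omega$. This implies
\begin{equation}
\sum_kq_k\Big|\sum_{j=0}^D\lambda_jh_{k-t+j}\Big|^2
\leq\sum_{j=0}^D\|r_{t-j}\|_\omega^2.\label{hankel}
\end{equation}
The square matrix $H_{ij}=h_{k_i-t+j}$ is nonsingular. Indeed, the
$\beta_j$ are the moments of the arcsine law on $(0,1)$, so
Eq.~\eqref{h} gives $h_j=\int y^j\,d\nu(y)$ for $j\geq0$, where $\nu$ has
a positive density on $(0,c)$. By the continuous Cauchy--Binet formula,
$\det H$ is an integral of a product of two generalized Vandermonde
determinants, both positive for increasing positive
arguments~\cite{karlin}.

Only finitely many matrices $H$ can occur, so their singular values are
bounded below by some $\zeta>0$ that depends only on $c$ and $D$. The
left-hand side of Eq.~\eqref{hankel} is then at least
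$\zeta^2/[4(2R+1)]$. This proves Eq.~\eqref{residual} and completes the
proof of Theorem 2(b).

\end{document}
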